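\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\def\P{{\mathbb P}}

\begin{document}
\title{Boolean functions at low noise: dimension-free optimality of lexicographic functions for a fixed dyadic mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T_\epsilon$ be the noise operator on $\{0,1\}^n$ and let $\alpha>1$. Li and M\'edard showed that the lexicographic function maximizes $\E(T_\epsilon f)^\alpha$ among Boolean functions of a given mean when $\epsilon$ is below an unspecified threshold depending on $n$. We remove the dependence on $n$. Put $\gamma=\min(\alpha-1,1)$. If the mean is a multiple of $2^{-m}$ and $0<\epsilon\le c_\alpha m^{-1/\gamma}$, then in every dimension the lexicographic function is the only maximizer, up to isometry. As a range valid for all such means, this is optimal for large $m$, up to a constant factor if $\alpha\ge2$ and up to a power of $\log m$ if $1<\alpha<2$. For arbitrary means and small $\epsilon$, the lexicographic function is optimal up to an additive error exponentially small in $\epsilon^{-\gamma}$. The exact result also holds for non-interactive correlation distillation among $k$ players using a common function, for $0<\epsilon\le c_k/m$.
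\end{abstract}

\section{Introduction}

Fix $\alpha>1$ and consider the moment $\E(T_\epsilon f)^\alpha$, where $f:\{0,1\}^n\to\{0,1\}$ has a prescribed mean and $T_\epsilon$ is the noise operator. The low noise part of the main theorem of Li and M\'edard \cite[Theorem 3.1]{LM21} says that the lexicographic function is a maximizer when $\epsilon=\epsilon(n)$ is small enough. Their proof compares derivatives at $\epsilon=0$ over finitely many functions, so it gives no noise level that works in all dimensions. We show that such a level exists for every fixed dyadic mean. If the mean has $m$ binary digits, a level of order $m^{-1/\min(\alpha-1,1)}$ suffices, and this exponent is best possible in the worst case over such means.

\textbf{Balanced functions}. Mean $1/2$ is well understood for moderate $\alpha$. Yu \cite{Yu26} proved that dictators are optimal at all noise levels for $1<\alpha<2$, as conjectured in \cite{LM21}. Ky \cite{Ky26} proved this for $1<\alpha\le 9.861\ldots$ and showed that the endpoint is sharp. The related Courtade--Kumar conjecture has also been proved \cite{CGJ26,KT26}. For balanced functions, our result therefore adds something only for larger $\alpha$, where dictators are not optimal at all noise levels.

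\textbf{Other means}. Far fewer exact results are known here. For $\alpha=2$ and mean $1/4$, subcubes are optimal \cite{YT21}. Ky and Dang \cite{KD26} prove lexicographic optimality at high noise for the means $1/3$, $1/5$, $1/9$ and $1/17$ on the infinite cube. The low noise results for general means that we know of, in \cite{LM21} and \cite[Chapter 9]{YT22}, keep the dimension fixed. The threshold has to depend on the mean, because at fixed noise very small Hamming balls are more stable than subcubes (see, e.g., \cite{BM11}).

\textbf{Non-interactive correlation distillation (NICD)}. Suppose that $k$ players apply $f$ to independently corrupted copies of one uniform string. They all agree with probability $\E[(T_\epsilon f)^k+(1-T_\epsilon f)^k]$. Among balanced functions, dictators are optimal for $k\le9$ \cite{JMW26}, and for any $k$ when the noise is small in terms of $k$ and $n$ \cite{MO05}. We obtain a threshold independent of $n$ for every $k$ and every fixed dyadic mean.

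Section \ref{sec:pre} fixes notation and reduces the problem to monotone shifted sets. Section \ref{sec:main} states and proves the results. The proof treats the first $O(m)$ coordinates with a weighted version of Harper's theorem, and the other coordinates with a noise sensitivity estimate for shifted sets. Section \ref{sec:disc} describes what remains open.

\section{Noise operator, total influence and regular sets}\label{sec:pre}

Let $\mu$ be the uniform measure on $\{0,1\}^n$. We write $|x|$ for Hamming weight, $d(x,y)$ for Hamming distance, $e_i$ for the unit vectors and $\oplus$ for addition modulo $2$. Logarithms are to base $2$, and $h$ is the binary entropy. The letter $C$ denotes absolute constants that may change from line to line. The noise operator is
$$
T_\epsilon f(x)=\E f(x\oplus Z)=\sum_yK(x,y)f(y),\qquad K(x,y)=\epsilon^{d(x,y)}(1-\epsilon)^{n-d(x,y)},
$$
where $Z$ has independent Bernoulli$(\epsilon)$ coordinates.

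We write points as words, order them lexicographically by $\prec$, and call $S_u=\{v:uv\in S\}$ a \emph{section} of $S$. The \emph{lexicographic set} of measure $\nu\in 2^{-n}\Z\cap[0,1]$ is $L_\nu=\{x:\sum_ix_i2^{-i}<\nu\}$, and $\one_{L_\nu}$ is the \emph{lexicographic function}. If $\nu\in2^{-m}\Z$, it depends only on the first $m$ coordinates. Two sets or functions are \emph{isometric} if they differ by permuting and flipping coordinates.

The influences of $S$ are $I_k(S)=\mu\{x:\one_S(x)\ne\one_S(x\oplus e_k)\}$, and $I(S)=\sum_kI_k(S)$. Put $D(S)=I(S)-I(L_{\mu(S)})$. Harper's theorem \cite{Har64} says that $D(S)\ge0$. We use its stability version.

\begin{thm}[Ellis, Keller and Lifshitz {\cite[Theorem 1.5]{EKL18}}]\label{thm:ekl}
For every $S\subseteq\{0,1\}^n$ there is a set $L'$ isometric to $L_{\mu(S)}$ with $\mu(S\triangle L')\le C\,D(S)$.
\end{thm}

If $S$ is monotone decreasing and $L=L_{\mu(S)}$, then
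\begin{equation}\label{eq:inf}
I_k(S)=2\E[(1-2x_k)\one_S],\qquad D(S)=4\E\big[|x|(\one_L-\one_S)\big].
\end{equation}
In particular, $I_k(L_\nu)=2\dist(\nu,2^{1-k}\Z)$. For such $S$, let $S'$ be obtained by replacing $S_0$ and $S_1$ with lexicographic sets of the same sizes. Then $S'$ is decreasing and $I_1(S')=I_1(S)$, so
\begin{equation}\label{eq:split}
D(S)=D(S')+\tfrac12\big(D(S_0)+D(S_1)\big).
\end{equation}

\begin{defn}
A function $g:\{0,1\}^n\to\R$ is \emph{regular} if $g(u0v)\ge g(u1v)$ and $g(u01v)\ge g(u10v)$ for all words $u,v$ of the appropriate total length. A set is regular if its indicator is.
\end{defn}

Thus a regular set is closed under deleting a $1$ and under moving a $1$ to a later vacant position. For such a set, $\mu(S\cap\{x_k=1\})$ is nondecreasing in $k$, and $I_k(S)$ is nonincreasing. Regularity is preserved by taking sections or upper level sets, by averaging over the last coordinates, and by appending dummy coordinates.

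Write $\bar x$ for $x$ with all bits flipped. If $S$ is regular, so is its \emph{dual} $S^*=\{\bar x:x\notin S\}$. The dual has the same influences as $S$, and $L_\nu^*=L_{1-\nu}$.

The following compression lemma is known; see \cite[Lemma 2.1]{Ky26}, and \cite{MO05,LM21} for earlier versions.

\begin{lem}\label{lem:reg}
Let $0<\epsilon<1/2$. The operator $T_\epsilon$ preserves regularity. If $\Phi$ is strictly convex, every maximizer of $\E\Phi(T_\epsilon f)$ among Boolean functions of a given mean is isometric to a regular function.
\end{lem}

\begin{proof}
Let $\sigma$ flip one coordinate or exchange two adjacent coordinates, and put $H=\{x:x\prec\sigma x\}$. Regularity means that $f\ge f\circ\sigma$ on $H$ for each such $\sigma$. For $x\in H$,
$$
T_\epsilon f(x)-T_\epsilon f(\sigma x)=\sum_{y\in H}\big(K(x,y)-K(x,\sigma y)\big)\big(f(y)-f(\sigma y)\big),
$$
and all the kernel differences are positive. This gives the first assertion.

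Now sort each pair $f(y),f(\sigma y)$, placing the larger value in $H$. This leaves $T_\epsilon f(x)+T_\epsilon f(\sigma x)$ unchanged for all $x$. If $f-f\circ\sigma$ takes both signs on $H$, sorting strictly increases the absolute value of the displayed difference, and hence strictly increases $\E\Phi(T_\epsilon f)$. So sorting a maximizer gives $f$ or $f\circ\sigma$. Each nontrivial sorting moves points of the support earlier in the order $\prec$, so repeated sorting ends at a regular function.
\end{proof}

\section{Main results}\label{sec:main}

Throughout this section, $\Phi:[0,1]\to\R$ is strictly convex and differentiable, and $\Phi'$ is H\"older continuous on $[0,1]$ with exponent $\gamma\in(0,1]$. For dyadic $\nu$, put $\Lambda(\nu)=\E\Phi(T_\epsilon\one_{L_\nu})$, which does not depend on the dimension. Let $\Lambda_m$ be the function on $[0,1]$ that agrees with $\Lambda$ at the multiples of $2^{-m}$ and is affine between consecutive multiples.

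\begin{thm}\label{thm:main}
There is $c=c(\Phi)\in(0,1/2)$ such that, for all $m,n\ge1$, all $0<\epsilon\le cm^{-1/\gamma}$ and all $f:\{0,1\}^n\to\{0,1\}$,
$$
\E\Phi(T_\epsilon f)\le\Lambda_m(\E f).
$$
Equality holds if and only if $\E f\in2^{-m}\Z$ and $f$ is isometric to the lexicographic function.
\end{thm}

\begin{coro}\label{cor:main}
Let $\alpha>1$, $\gamma=\min(\alpha-1,1)$, and let $k\ge2$ be an integer. There are constants $c_\alpha,c_k'>0$ such that the following hold in every dimension and for every $m\ge1$.
\begin{enumerate}
\item[(i)] Fix a mean in $2^{-m}\Z$. If $0<\epsilon\le c_\alpha m^{-1/\gamma}$, the lexicographic function is the unique Boolean maximizer of $\E(T_\epsilon f)^\alpha$, up to isometry.
\item[(ii)] The same holds for the $k$-player agreement probability if $0<\epsilon\le c_k'/m$.
\item[(iii)] If $0<\epsilon\le c_\alpha$, every Boolean $f$, of any mean $\nu$, satisfies
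$$
\E(T_\epsilon f)^\alpha\le\E(T_\epsilon\one_{L_\nu})^\alpha+2\alpha\cdot2^{-(c_\alpha/\epsilon)^\gamma}.
$$
\end{enumerate}
\end{coro}

\begin{proof}
For (i) and (ii), take $\Phi(t)=t^\alpha$ and $\Phi(t)=t^k+(1-t)^k$. For $\Phi(t)=t^\alpha$, the function $\Lambda$ is increasing and $\alpha$-Lipschitz, so $\Lambda_m\le\Lambda+\alpha2^{-m}$. Choosing $m=\lfloor(c_\alpha/\epsilon)^\gamma\rfloor$ gives (iii).
\end{proof}

With $m=n$, part (i) shows that $\epsilon(n)=c_\alpha n^{-1/\gamma}$ works for all means in \cite[Theorem 3.1]{LM21}. The next result limits both this range and the dimension-free one.

\begin{thm}\label{thm:sharp}
Let $\alpha>1$ and let $m$ be sufficiently large in terms of $\alpha$. In each of the following cases, some Boolean function on $\{0,1\}^m$ has strictly larger $\E(T_\epsilon f)^\alpha$ than the lexicographic function of the same mean:
\begin{enumerate}
\item[(i)] $\epsilon=100/m$;
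\item[(ii)] $1<\alpha<2$ and $\epsilon=C_\alpha((\log m)/m)^{1/(\alpha-1)}$, for a suitable constant $C_\alpha$.
\end{enumerate}
\end{thm}

\subsection{A weighted form of Harper's theorem}

By \eqref{eq:inf}, the lexicographic set maximizes $\sum_{x\in S}|x|$ among decreasing sets of a given size. We show that, among regular sets, $|x|$ can be replaced by any weight that increases with each coordinate and changes little under adjacent transpositions. The first step refines the standard entropy proof of the edge-isoperimetric inequality.

\begin{lem}\label{lem:entropy}
If $S$ is regular and $0<\mu(S)\le2^{-\ell}$ for an integer $\ell\ge0$, then
$$
\E[(x_1+\dots+x_\ell)\one_S]\le C\big(D(S)+\mu(S)\big).
$$
\end{lem}

\begin{proof}
Let $\nu=\mu(S)$, let $X$ be uniform on $S$, and put $p_i=\P(X_i=1\mid X_1,\dots,X_{i-1})\in[0,1/2]$. The function $\varphi(p)=h(p)-2p$ is strictly concave and vanishes at $0$ and $1/2$. Hence $p\le C\varphi(p)$ on $[0,1/4]$, and $1-h(p)\le1-2p\le C\varphi(p)$ on $[1/8,1/2]$. The chain rule for entropy and \eqref{eq:inf} give
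$$
F(S):=\E\sum_i\varphi(p_i)=\frac{I(S)}{2\nu}-\log\frac1\nu .
$$
Since $I(L_\nu)/2\le\sum_k\min(\nu,2^{-k})\le\nu(\log(1/\nu)+2)$, we have $\nu F(S)\le D(S)/2+2\nu$. It therefore suffices to prove that $\E(X_1+\dots+X_\ell)\le C(F(S)+1)$.

We first show that, for every nonempty regular $S$,
\begin{equation}\label{eq:p1}
p_1\ge1/4\quad\Longrightarrow\quad\log(1/\mu(S))\le C(F(S)+1).
\end{equation}
Regularity of the sections gives $\E[p_{i+1}\mid X_1,\dots,X_{i-1}]\ge p_i$. So $1-2p_i$ is a nonnegative supermartingale with initial value at most $1/2$. Let $\sigma$ be the first $i$ with $p_i<1/8$, or $n+1$ if there is none. By the maximal inequality, $q:=\P(\sigma\le n)\le2/3$. The values of the word $U=X_1\cdots X_{\sigma-1}$ form a prefix code. If $P$ is the law of $U$, the chain rule gives
$$
\E\log\big(2^{\sigma-1}P(U)\big)=\E\sum_{i<\sigma}(1-h(p_i))\le CF(S).
$$
The event $\sigma=n+1$ contributes $(1-q)\log(1/\nu)$ to the left side. By the log-sum and Kraft inequalities, its complement contributes at least $q\log q\ge-1$. This proves \eqref{eq:p1}.

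Now let $j$ be the first $i\le\ell$ with $p_i\ge1/4$, or $\ell+1$ if there is none. Then $\E\sum_{i<j}X_i=\E\sum_{i<j}p_i\le CF(S)$. If $j\le\ell$, the section at $u=X_1\cdots X_{j-1}$ has measure at most $2^{j-1-\ell}$. Applying \eqref{eq:p1} to it gives
$$
X_j+\dots+X_\ell\le\ell-j+1\le C(F(S_u)+1).
$$
Finally, $\E[F(S_u);\,j\le\ell]=\E[\sum_{i\ge j}\varphi(p_i);\,j\le\ell]\le F(S)$.
\end{proof}

\begin{lem}\label{lem:root}
If $S$ is regular, $0<\mu(S)\le1/2$ and $r=\lfloor\log(1/\mu(S))\rfloor$, then
$$
r\,\mu(S\cap\{x_1=1\})\le C\,D(S).
$$
\end{lem}

\begin{proof}
Let $H=\{x_1=\dots=x_r=0\}$. The set $L'$ of Theorem \ref{thm:ekl} lies in a subcube of codimension $r$. Among such subcubes, $H$ has the largest intersection with $S$. Indeed, by regularity, changing a fixed $1$ to $0$ or moving a fixed $0$ to an earlier free position does not decrease the intersection. Hence $\mu(S\setminus H)\le C\,D(S)$.

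Partition $S\setminus H$ according to the prefixes $u_i=0^{i-1}1$, $1\le i\le r$. Iterating \eqref{eq:split} gives $\sum_i2^{-i}D(S_{u_i})\le D(S)$. Since $\mu(S_{u_i})\le2^{-(r-i)}$, Lemma \ref{lem:entropy} applies with $\ell=r-i$ to each nonempty $S_{u_i}$. Therefore
\begin{align*}
r\,\mu(S\cap\{x_1=1\})&\le\E[(x_1+\dots+x_r)\one_S]\\
&\le C\sum_{i\le r}2^{-i}\big(D(S_{u_i})+\mu(S_{u_i})\big)\le C\big(D(S)+\mu(S\setminus H)\big).\qedhere
\end{align*}
\end{proof}

\begin{prop}\label{prop:harper}
There is an absolute constant $C_0\ge1$ with the following property. Let $\delta\ge0$, and let $w:\{0,1\}^n\to\R$ satisfy
$$
w(u1v)-w(u0v)\ge1,\qquad w(u10v)-w(u01v)\le\delta
$$
for all words $u,v$ of the appropriate total length. If $S$ is regular and $L=L_{\mu(S)}$, then
$$
\E[w(\one_L-\one_S)]\ge\tfrac14(1-C_0\delta n)D(S).
$$
\end{prop}

\begin{proof}
We use induction on $n$. For $n=1$ we have $S=L$. Replacing $S$ by $S^*$ and $w(x)$ by $-w(\bar x)$ preserves the hypotheses and both sides of the inequality. We may thus assume that $0<\mu(S)\le1/2$. The induction hypothesis for the two sections and \eqref{eq:split} give
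\begin{equation}\label{eq:ind}
\E[w(\one_{S'}-\one_S)]\ge\tfrac14\big(1-C_0\delta(n-1)\big)\big(D(S)-D(S')\big).
\end{equation}

Read words of length $n-1$ as binary integers. Put $a=|S_0|$ and $b=|S_1|$, so that $b\le a$ and $a+b\le2^{n-1}$. The set $L$ arises from $S'$ by replacing the points $1y$, $0\le y<b$, with the points $0y'$, $a\le y'<a+b$.

We match these points using a known strengthening of a lemma of Graham \cite{Gra70}. The matrix $\big(\binom{a+i}{y}\big)_{0\le i,y<b}$ has determinant $1$ by Vandermonde's formula, so some term in the expansion of the determinant is odd. By Lucas' theorem, there is thus a bijection $\pi:[0,b)\to[a,a+b)$ with $\pi(y)\ge y$ in every binary digit.

We have $\pi(y)\ge a>y$. Let $j=j(y)$ be the first position where the two words differ. We can pass from $1y$ to $0(y\oplus e_j)$ by exactly $j$ adjacent moves $10\to01$, shifting the last relevant $1$ first. We then reach $0\pi(y)$ by changing $|\pi(y)|-|y|-1$ zeros to ones. Hence
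\begin{equation}\label{eq:move}
w(0\pi(y))-w(1y)\ge|0\pi(y)|-|1y|-\delta j(y).
\end{equation}
Moreover, $a-y\le\pi(y)-y<2^{n-j(y)}$. The average of $\log\frac a{a-y}$ over $y<b$ is at most its average over $y<a$, which is at most $\log e$. Since $a\ge2^{n-1}\mu(S)$, we obtain
$$
\sum_{y<b}j(y)\le b\big(\log(2^n/a)+2\big)\le b\big(\log(1/\mu(S))+3\big)\le5rb,
$$
with $r\ge1$ as in Lemma \ref{lem:root}. Sum \eqref{eq:move} over $y$, and use \eqref{eq:inf} and Lemma \ref{lem:root}. For a suitable absolute $C_0$, this gives
$$
\E[w(\one_L-\one_{S'})]\ge\tfrac14D(S')-5\delta rb2^{-n}\ge\tfrac14D(S')-\tfrac14C_0\delta D(S).
$$
Adding \eqref{eq:ind} and using $D(S')\ge0$ completes the induction.
\end{proof}

We will apply this to the gain obtained by adding a point to the set of its lexicographic predecessors. Let $\kappa=\Phi'(1)-\Phi'(0)>0$. On $\{0,1\}^M$, define
\begin{equation}\label{eq:w}
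a_x(z)=\sum_{y\prec x}K(y,z),\qquad
w(x)=\frac1{\epsilon\kappa}\sum_z\big[\Phi(a_x(z)+K(x,z))-\Phi(a_x(z))\big].
\end{equation}

\begin{lem}\label{lem:w}
If $M\epsilon^\gamma$ is sufficiently small in terms of $\Phi$, then
$$
1\le w(u1v)-w(u0v)\le3,\qquad w(u10v)-w(u01v)\le C_\Phi\,\epsilon^\gamma,
$$
where $C_\Phi$ depends only on $\Phi$.
\end{lem}

\begin{proof}
Put $\eta=M\epsilon^\gamma\le1$, and note that $\epsilon M\le\eta$ and $(\epsilon M)^\gamma\le\eta$. Implied constants depend only on $\Phi$. Let $\zeta\in\{0,1\}^M$ have independent Bernoulli$(\epsilon)$ coordinates. Put $p_i=\epsilon$ if $\zeta_i=1$ and $p_i=1-\epsilon$ otherwise. Set
$$
q_i=p_1\cdots p_{i-1}(1-p_i),\qquad q_*=p_1\cdots p_M,
$$
so that $q_*+\sum_iq_i=1$. For $z=x\oplus\zeta$, we have $z\oplus Z\prec x$ exactly when $Z\neq\zeta$ and the first position $i$ with $Z_i\ne\zeta_i$ has $x_i=1$. Hence $a_x(z)=\sum_ix_iq_i$, while $K(x,z)=q_*$. With $U$ uniform on $[0,1]$ and independent of $\zeta$, it follows that
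$$
\epsilon\kappa\,w(x)=\E\Phi'(V_x),\qquad V_x=\sum_ix_iq_i+Uq_*.
$$
We will use the identity
\begin{equation}\label{eq:U}
q_*\,\E_U\big[\Phi'(a+b+Uq_*)-\Phi'(a+Uq_*)\big]=\int_0^b\big[\Phi'(a+t+q_*)-\Phi'(a+t)\big]\,dt .
\end{equation}

Changing $x_i$ from $0$ to $1$ adds $q_i$ to $V_x$. We split the resulting change in $\E\Phi'(V_x)$ into three parts.
\begin{itemize}
\item If $\zeta=0$, then $q_i=\epsilon(1-\epsilon)^{i-1}$, and this event has probability $q_*\ge1-\epsilon M$. By \eqref{eq:U}, it contributes $\epsilon\kappa+O(\epsilon\eta)$.
\item If the first $1$ of $\zeta$ is at position $i$, then $q_i\ge1-\epsilon M$. This event has probability $\epsilon(1-\epsilon)^{i-1}$, and also contributes $\epsilon\kappa+O(\epsilon\eta)$.
\item Otherwise $q_i\le\epsilon$. This event has probability at most $\epsilon M$, and contributes $O(\epsilon M\epsilon^\gamma)=O(\epsilon\eta)$.
\end{itemize}
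Thus $w(u1v)-w(u0v)=2+O(\eta)$.

Next, let $x=u10v$ and $x'=u01v$ differ at positions $i$ and $i+1$. Exchanging $\zeta_i$ and $\zeta_{i+1}$ in $V_{x'}$ gives a variable $V'$ with the same law as $V_{x'}$, and
$$
b:=V_x-V'=p_1\cdots p_{i-1}(1-p_i)(1-p_{i+1}).
$$
We bound $\E[\Phi'(V_x)-\Phi'(V')]$ in four parts. If $\zeta=0$, then $b\le\epsilon^2$, and \eqref{eq:U} gives a contribution of at most $\kappa\epsilon^2$. If $\zeta\ne0$ but $\zeta_i=\zeta_{i+1}=0$, then $b\le\epsilon^2$, and the contribution is $O(\epsilon M\epsilon^{2\gamma})$. If exactly one of $\zeta_i,\zeta_{i+1}$ is $1$, then $b\le\epsilon$, and the contribution is $O(\epsilon^{1+\gamma})$. The event $\zeta_i=\zeta_{i+1}=1$ contributes at most $\kappa\epsilon^2$. The total is $O(\epsilon^{1+\gamma})$.
\end{proof}

\subsection{Removing the dependence on the dimension}

For $s\in[0,1]$, write $\tilde s=\min(s,1-s)$ and
$$
\omega(s)=\tilde s\,\min\big(\log(1/\tilde s),m\big),\qquad\omega(0)=\omega(1)=0.
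$$
Thus $\tilde s\le\omega(s)\le m\tilde s$. The next two lemmas use $\omega$ to measure the cost and the possible benefit of depending on late coordinates. The first is in the spirit of Bourgain's theorem on the Fourier tails of Boolean functions \cite{Bou02}. Regularity lets us compare the influences with the measure of the set, however small that is.

\begin{lem}\label{lem:tail}
For every $A>0$ there are $\tau,c_1\in(0,1/2)$ such that the following holds for all $m\ge1$ and $0<\epsilon\le c_1/m$. If $S$ is a regular set of measure $s$, in any dimension, then
$$
\E\big[T_\epsilon\one_S\,(1-T_\epsilon\one_S)\big]\ge A\epsilon\Big(\omega(s)-\frac m\tau I_1(S)\Big).
$$
\end{lem}

\begin{proof}
By duality, assume that $0<s\le1/2$. We may also assume that $I_1(S)\le\tau s$, since otherwise the right side is negative. Let $f=\one_S$, with Fourier coefficients $\hat f(B)$, and put
$$
Q(t)=\sum_B\hat f(B)^2(1-e^{-t|B|}).
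$$
This function is concave, $Q(0)=0$, and the left side of the lemma is at least $Q(\epsilon)$. We claim that, for an absolute constant $\lambda\in[3/2,2)$,
\begin{equation}\label{eq:double}
Q(2t)\le\lambda Q(t)+C\sqrt\tau\,s\qquad(0<t\le1).
\end{equation}

Define $p$ by $1-2p=e^{-t}$, so that $p(1-p)\ge t/5$. Let $g=T_pf$, $u=|f-g|$ and $\Delta_i(x)=g(x\oplus e_i)-g(x)$. For a set $J$ of coordinates, put $v_J(x)=p(1-p)\sum_{i\in J}\Delta_i(x)^2$. Then
$$
\E u=2Q(t),\qquad\E u^2=2Q(t)-Q(2t).
$$
For $a\ge0$ and $y=1-e^{-a}$, we have $ae^{-2a}\ge y(1-y)^2\ge y-2y^2$. Using this at each Fourier level gives
\begin{equation}\label{eq:dir}
Q(t)\le\frac t4\,\E\sum_i\Delta_i^2+2\E u^2\le2\E v_{[n]}+2\E u^2.
\end{equation}

Fix $x$ and $J$. Let $Z$ have independent Bernoulli$(p)$ coordinates, and let $W=\sum_{i\in J}\Delta_i(x)(Z_i-p)$. Then $\E W=0$, $\E W^2=v_J$ and $\E[f(x\oplus Z)W]=v_J/(1-2p)$. Consequently,
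$$
v_J\le\E\big[|W|;\ f(x\oplus Z)\ne f(x)\big],
$$
and the event on the right has probability $u(x)$. By Cauchy--Schwarz, $v_J\le u\le1$.

Define $\theta>0$ by $(4\theta^2)^{1/3}=1/8$, and take $J=J(x)=\{i:|\Delta_i(x)|\le\theta\}$. Then $\E W^4\le3v_J^2+\theta^2v_J$, so H\"older's inequality gives $v_J\le u(3u+\theta^2)^{1/3}$. We use this bound when $u\le\theta^2$, and $v_J\le u$ otherwise. This yields
\begin{equation}\label{eq:small}
\E v_J\le\E u/8+\theta^{-2}\E u^2=Q(t)/4+\theta^{-2}\E u^2.
\end{equation}

For the other coordinates, count each edge from its lower endpoint and use $v\le1$. We get
$$
\E v_{[n]\setminus J}\le2\mu\{x:|\Delta_i(x)|>\theta\text{ for some $i$ with }x_i=0\}.
$$
Since $g$ is regular, the largest value of $|\Delta_i(x)|$ over the zeros of $x$ occurs at the first zero. Let $E_j$ be the event that $x$ begins with $1^{j-1}0$. We have the two bounds
\begin{align*}
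\E[|\Delta_j|;E_j]&\le\E[(1-2x_j)g]\le I_j(S)\le\tau s,\\
\E[|\Delta_j|;E_j]&\le\E[g;E_j]\le2^{-j}\E[g\mid x_j=0]\le2^{1-j}s.
\end{align*}
Taking their geometric mean, summing over $j$ and applying Markov's inequality gives $\E v_{[n]\setminus J}\le8\sqrt\tau s/\theta$. With \eqref{eq:dir} and \eqref{eq:small}, this gives
$$
Q(t)/2\le(2+2\theta^{-2})\big(2Q(t)-Q(2t)\big)+16\sqrt\tau s/\theta,
$$
which proves \eqref{eq:double}.

Let $\ell=\min(\log(1/s),m)\ge1$. The small-set expansion theorem \cite[Section 9.5]{OD14} states that $s-Q(t)\le s^{2/(1+e^{-t})}=s^{1+\tanh(t/2)}$. Since $\tanh(t/2)\ge t/3$ on $[0,1]$, we obtain $Q(1/\ell)\ge(1-2^{-1/3})s\ge s/5$.

Choose an integer $j\ge2$ with $(2/\lambda)^j\ge10A$. Iterating \eqref{eq:double} gives $s/5\le\lambda^j\big(Q(2^{-j}/\ell)+C\sqrt\tau s\big)$. If $\tau$ is small in terms of $j$, it follows that $Q(2^{-j}/\ell)\ge\lambda^{-j}s/10\ge A2^{-j}s$. Take $c_1=2^{-j}$. Then $\epsilon\le2^{-j}/\ell$, and concavity gives $Q(\epsilon)\ge A\epsilon\ell s=A\epsilon\,\omega(s)$.
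\end{proof}

The second lemma concerns sums of tent functions, as in the Takagi function. For a word $u$ of length $k-1$, let $\mathcal I_u\subseteq[0,1]$ be the dyadic interval of length $2^{1-k}$ with binary prefix $u$. Given coefficients $\theta_u\in[1/2,3/2]$, define
\begin{equation}\label{eq:G}
G_k(\nu)=\sum_{u\in\{0,1\}^{k-1}}\theta_u\dist(\nu,\R\setminus\mathcal I_u),\qquad\nu\in[0,1].
\end{equation}

\begin{lem}\label{lem:tent}
There is an absolute constant $C_1$ such that, for every random variable $s\in[0,1]$, with $\nu=\E s$ and $\nu_t=\P(s>t)$,
$$
\sum_{k=1}^m\Big(G_k(\nu)-\int_0^1G_k(\nu_t)\,dt\Big)\le C_1\,\E\omega(s).
$$
\end{lem}

\begin{proof}
Put $Y(t)=\nu_t-\nu$ and $\beta=\E\tilde s$. We may assume that $\beta>0$. We have $\int_0^1Y=0$. Also $\int_0^1|\one_{s>t}-s|\,dt\le2\tilde s$, so for every set $E\subseteq[0,1]$ of measure at most $q$,
\begin{equation}\label{eq:Y}
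\int_E|Y|\le\E\min(q,2\tilde s)\le2\beta.
\end{equation}
Since $0\le G_k\le\frac32\,2^{-k}$, the terms with $2^{-k}\le\beta$ contribute at most $3\beta$. Let the remaining indices, if any, be $1,\dots,k_0$.

Let $d_k$ be the distance from $\nu$ to the nearest odd multiple of $2^{-k}$. The function $G_k$ is $\frac32$-Lipschitz, and it is convex within distance $d_k$ of $\nu$. Comparing it with a supporting line at $\nu$ (a constant if $d_k=0$) shows that the $k$th term is at most $3\int_{|Y|>d_k}|Y|$.

For distinct $k,k'\le j$, we have $d_k+d_{k'}\ge2^{-j}$. So for $1\le j\le k_0$, at most $k_0-j+1$ of the numbers $d_1,\dots,d_{k_0}$ are smaller than $2^{-j-1}$. Arrange these numbers as $d_{(0)}\le d_{(1)}\le\cdots$. Then $d_{(i)}\ge2^{i-2-k_0}>2^{i-2}\beta$ for $i\ge1$. By Markov's inequality, the set $\{|Y|>d_{(i)}\}$ has measure at most $2^{3-i}$, and this is trivial for $i=0$. By \eqref{eq:Y}, the remaining terms sum to at most
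\[
3\,\E\sum_{i=0}^{m-1}\min(2^{3-i},2\tilde s)\le C\,\E\omega(s).\qedhere
\]
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Delta=\frac12(\Phi(0)+\Phi(1))-\Phi(\frac12)>0$. Take $\tau$ and $c_1$ from Lemma \ref{lem:tail} with $A=(C_1+1)\kappa/\Delta$, and set
$$
M=m\,\big\lceil256\,C_0(C_1+1)/\tau\big\rceil .
$$
The ratio $M/m\ge2$ depends only on $\Phi$. By choosing $c(\Phi)$ small, we ensure that $\epsilon\le c_1/m$ and that $M\epsilon^\gamma$ is as small as needed in terms of $\Phi$. In particular, Lemma \ref{lem:w} applies and $C_0C_\Phi\epsilon^\gamma M\le1/2$.

It suffices to prove the inequality, and the necessity of the equality conditions, for a maximizer of a given mean $\nu$. By Lemma \ref{lem:reg}, we may take $f=\one_S$ with $S$ regular. After appending dummy coordinates, we may assume that $n>M$. For $x\in\{0,1\}^M$, put $s(x)=\mu(S_x)$ and $g_x=T_\epsilon\one_{S_x}$. For $0\le t<1$, the set $S^t=\{x:s(x)>t\}\subseteq\{0,1\}^M$ is regular. Denote its measure by $\nu_t$, and define
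$$
R=\int_0^1\Big(D(S^t)+\sum_{k=m+1}^MI_k(L_{\nu_t})\Big)dt\ \ge0.
$$

\emph{Step 1: a linear upper bound.} We use the telescoping bound familiar from the greedy algorithm for supermodular functions \cite{Edm70}. With $K$ the kernel on $\{0,1\}^M$, we have $T_\epsilon f(z,y)=\sum_xK(x,z)g_x(y)$. Add the terms in lexicographic order. Since $0\le g_x\le1$ and $\Phi$ has increasing increments,
$$
\Phi(T_\epsilon f(z,y))-\Phi(0)\le\sum_x\big[\Phi\big(a_x(z)+K(x,z)g_x(y)\big)-\Phi(a_x(z))\big].
$$
For $a=a_x(z)$ and $K=K(x,z)$, consider
$$
\psi(g)=g[\Phi(a+K)-\Phi(a)]-[\Phi(a+Kg)-\Phi(a)].
$$
This function is concave on $[0,1]$ and vanishes at both endpoints, so it is nonnegative. When $z=x$, we have $a\le1-K\le\epsilon M$. For small $\epsilon M$ this gives $\psi(1/2)\ge\Delta/2$, and hence $\psi(g)\ge\Delta g(1-g)$.

Average over $z$ and $y$, and apply Lemma \ref{lem:tail} to each $S_x$. Since $\E_xI_1(S_x)=I_{M+1}(S)$, we obtain, with $w$ as in \eqref{eq:w},
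\begin{equation}\label{eq:s1}
\frac{\E\Phi(T_\epsilon f)-\Phi(0)}{\epsilon\kappa}\le\E[ws]-(C_1+1)\Big(\E\omega(s)-\frac m\tau I_{M+1}(S)\Big).
\end{equation}

\emph{Step 2: the first $M$ coordinates.} Let $\theta_u=\frac12\E_v[w(u1v)-w(u0v)]$, which lies in $[1/2,3/2]$ by Lemma \ref{lem:w}. The martingale expansion of $w$ is $w(x)=\E w+\sum_{k\le M}\theta_{x_1\cdots x_{k-1}}(2x_k-1)$. Define $G_k$ by \eqref{eq:G} with these coefficients. For $\xi\in2^{-M}\Z\cap[0,1]$, telescoping \eqref{eq:w} and then summing the expansion gives
$$
\frac{\Lambda(\xi)-\Phi(0)}{\epsilon\kappa}=\E[w\one_{L_\xi}]=\xi\,\E w-\sum_{k=1}^MG_k(\xi).
$$
The terms with $k>m$ vanish at the multiples of $2^{-m}$. The other terms are affine between consecutive multiples. Hence
$$
\frac{\Lambda_m(\nu)-\Phi(0)}{\epsilon\kappa}=\nu\,\E w-\sum_{k=1}^mG_k(\nu).
$$
Proposition \ref{prop:harper} gives $\E[w\one_{S^t}]\le\E[w\one_{L_{\nu_t}}]-D(S^t)/8$. Integrate this over $t$. Use Lemma \ref{lem:tent} for $k\le m$, and $G_k(\xi)\ge I_k(L_\xi)/4$ for $k>m$. The result is
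\begin{equation}\label{eq:s2}
\E[ws]\le\frac{\Lambda_m(\nu)-\Phi(0)}{\epsilon\kappa}+C_1\E\omega(s)-\frac R8 .
\end{equation}

\emph{Step 3: the influence of coordinate $M+1$.} Apply Proposition \ref{prop:harper} to $S^t$ once more, now with $\delta=1/(C_0M)$ and the weight $\sum_{k\le M}(2-\delta(k-m)_+)x_k$. By \eqref{eq:inf}, its conclusion reads
$$
\sum_{k=m+1}^M(k-m)\big(I_k(S^t)-I_k(L_{\nu_t})\big)\le2C_0M\,D(S^t).
$$
For $k\le M$, regularity and \eqref{eq:inf} give $\int_0^1I_k(S^t)\,dt=I_k(S)\ge I_{M+1}(S)$. Integrating over $t$ therefore yields $\frac12(M-m)^2I_{M+1}(S)\le2C_0MR$. Since $M\ge2m$,
\begin{equation}\label{eq:s3}
I_{M+1}(S)\le16\,C_0R/M.
\end{equation}

Combining \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3} with the choice of $M$, we find
$$
\E\Phi(T_\epsilon f)\le\Lambda_m(\nu)-\epsilon\kappa\Big(\E\omega(s)+\frac R{16}\Big).
$$
This proves the inequality. If equality holds, then $s$ takes only the values $0$ and $1$. So $f$ depends only on the first $M$ coordinates, and $\nu_t=\nu$ and $D(S^t)=D(S)$ for all $t$. Now $R=0$ gives $I_{m+1}(L_\nu)=0$, that is, $\nu\in2^{-m}\Z$. It also gives $D(S)=0$. Dummy coordinates do not affect $D$, so Theorem \ref{thm:ekl} shows that the original set is isometric to $L_\nu$. The converse follows from the definition of $\Lambda_m$.
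\end{proof}

The examples for Theorem \ref{thm:sharp} are the usual competitors of subcubes. Balls of radius one are compared with subcubes at high noise in \cite{LM21}, and the regime in which $\epsilon\log(1/\E f)$ has order one is studied in \cite{KD26}.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(i) Let $S=\{x:|x|=\lfloor m/5\rfloor\}$ and $\nu=\mu(S)$. Then $r=\lfloor\log(1/\nu)\rfloor=(1-h(1/5)+o(1))m$, and $1-h(1/5)>0.278$. The set $L_\nu$ lies in a subcube of measure $2^{-r}\le2\nu$. So for large $m$,
$$
\E(T_\epsilon\one_{L_\nu})^\alpha\le2\nu\big((1-\epsilon)^\alpha+\epsilon^\alpha\big)^r\le2\nu e^{-27.8\alpha}.
$$
For $x\in S$, the numbers of ones and of zeros flipped by the noise converge to independent Poisson variables with means $20$ and $80$. Both equal $40$ with limiting probability $e^{-100}(40^{40}/40!)^2>e^{-20}/300$, by Stirling's bound. In that event the noisy point lies in $S$. Thus $\E(T_\epsilon\one_S)^\alpha\ge\nu(e^{-20}/300)^\alpha$ for large $m$. This exceeds the previous bound because $e^{7.8}>600$.

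(ii) Let $r=2^j-1$ be the largest number of this form with $r\le m$, so that $r\ge m/2$. In $\{0,1\}^r$, compare $S=\{x:|x|\le1\}$ with the lexicographic set of the same size, which is a $j$-dimensional subcube. The other $m-r$ coordinates are dummy.

Put $\lambda=\epsilon/(1-\epsilon)$. Up to a common factor, the moment of a set $E$ is $\sum_x(\sum_{y\in E}\lambda^{d(x,y)})^\alpha$. For $S$, the points of weight at most two contribute at least
$$
2^j+\binom r2(2\lambda)^\alpha=2^j\big(1+(2^{\alpha-1}-o(1))r\lambda^\alpha\big).
$$
Since $j\lambda\to0$ and $r\lambda^\alpha\to0$, the sum for the subcube is
$$
2^j(1+\lambda)^{\alpha j}(1+\lambda^\alpha)^{r-j}\le2^j\big(1+(1+o(1))(\alpha j\lambda+r\lambda^\alpha)\big).
$$
If $C_\alpha$ is large enough, then $(2^{\alpha-1}-1)r\lambda^{\alpha-1}\ge2\alpha j$, and the first quantity is the larger one for large $m$.
\end{proof}

\section{Discussion}\label{sec:disc}

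For fixed $\alpha\ge2$, the noise level below which lexicographic functions are optimal for all means in $2^{-m}\Z$ has order exactly $1/m$. This holds whether the dimension equals $m$ or is unrestricted. For $1<\alpha<2$, our two bounds differ by a factor of order $(\log m)^{1/(\alpha-1)}$, and we have not closed this gap. These are worst-case statements: individual means can have much larger thresholds. We have not estimated the constants $c_\alpha$.

Two related problems lie outside the present results. The entropy function has an unbounded derivative, so Theorem \ref{thm:main} does not cover mutual information at a fixed mean. We also do not address the high noise part of \cite[Theorem 3.1]{LM21}, which is governed by the degree-1 Fourier weight.

\end{document}
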